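\documentclass[final]{siamltex}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pto}[2]{\langle #1,#2\rangle}
\newtheorem{remark}[theorem]{Remark}

\title{Optimality of $\ell_1$ minimization among convex methods in Robust Statistics and Signal Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether any convex function of the residuals withstands more outliers than the $\ell_1$ norm in linear regression with a fixed design. The answer is negative unless the function is tailored to the design. On every design, a convex loss that is invariant under permutations tolerates at most two outliers more than the $\ell_1$ norm, and on almost every design it tolerates none more. For an arbitrary convex loss and a design without extreme leverage, a fixed gain in the tolerated fraction of outliers is possible only for an exponentially small proportion of the orderings of the observations. Hence no convex regularizer improves the strong threshold of $\ell_1$ minimization for Gaussian measurements. We prove the same for the Donoho--Tanner weak threshold, exactly and in every dimension. In the opposite direction, a convex loss built from the design attains the highest breakdown point of all equivariant estimators, and for polynomial regression it can be taken to be a semidefinite program of polynomial size.
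\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{Optimality of $\ell_1$ minimization}{Optimality of $\ell_1$ minimization}

\section{Introduction}
Our subject is the estimation of $f\in\RR^p$ from $n>p$ observations
\begin{equation}\label{E:model}
y=Xf+z+e .
\end{equation}
The design $X$ is an $n\times p$ matrix of rank $p$ with rows $x_i^\top$, the vector $z$ is a noise term, and $e$ is a sparse vector of outliers of arbitrary size.

A \emph{convex loss} is any convex function $\Phi\colon\RR^n\to\RR$. The corresponding \emph{convex estimator} is a solution to
\begin{equation}\label{P:convex}
\begin{array}{cc}
\min\limits_{g\in\RR^p,\,r\in\RR^n} & \Phi(r)\\
\text{s.t.} & r=y-Xg .
\end{array}
\end{equation}
This class contains least squares, the $\ell_1$ estimator, Huber's estimator, regression quantiles and the rank estimators of Jaeckel \cite{Jaeckel}. We do not assume that $\Phi$ is separable, symmetric or homogeneous.

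The \emph{Regression Breakdown Point} (RBP) $m_\Phi(X)$ is the largest $k$ for which the solution sets of \eqref{P:convex} are nonempty and uniformly bounded when $z=0$ and $e$ ranges over the vectors with at most $k$ nonzero entries. It does not depend on $f$, and we set it to $-1$ if there is no such $k$. Asking for boundedness under noise too could only lower it, so our upper bounds also apply to that definition.

For the $\ell_1$ norm the RBP is known \cite{HJKP,EM,GP}. In the notation of Flores and Brice\~no-Arias \cite{FB}, it equals
\[
m(X)=\max\Big\{k\geq0\ \Big|\ c_k(X)>\frac12\Big\},\qquad
c_k(X)=\min_{|M|=k}\ \min_{g\neq0}\frac{\sum_{i\notin M}|x_i^\top g|}{\sum_{i=1}^n|x_i^\top g|},
\]
where the $c_k(X)$ are the \emph{leverage constants}. In \cite{FB} the $\ell_1$ norm is regularized by inf-convolution, with the aim of improving its response to noise while keeping this RBP.

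The value $m(X)$ is usually far from what can be achieved without convexity. Let $\kappa(X)\geq p-1$ be the largest number of zero entries in a nonzero vector of $\ran X$. If $\ran X$ contains a nonzero difference of two $k$-sparse vectors, then by scaling them we see that no regression equivariant estimator withstands $k$ outliers. In particular,
\begin{equation}\label{E:upper}
m_\Phi(X)\leq\frac{n-\kappa(X)-1}{2}\leq\frac{n-p}{2}.
\end{equation}
The integer part of the first bound is attained by nonconvex M-estimators \cite{MM}. For a Gaussian design with $p/n\to0$ it amounts to $50\%$ of the observations, whereas $m(X)$ amounts to $23.9\%$ \cite{DMT}.

Is this gap a defect of the $\ell_1$ norm, or is it forced by convexity? For separable losses $\sum_i\rho(r_i)$, Mizera and M\"uller \cite{MM} express the RBP through the growth exponent of $\rho$, and Huber's loss behaves like the $\ell_1$ norm. A general convex loss can couple the residuals and treat them unequally, and we know of no earlier sharp bound for this class.

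We show that $m(X)$ is the limit for all convex losses that are not tailored to the design. First, for every $X$ and every convex loss invariant under permutations,
\[
m_\Phi(X)\leq m(X)+2,
\]
and the term $2$ can be dropped for almost every $X$ (Theorem~\ref{Th:worst}). Our main result, Theorem~\ref{Th:main}, removes the symmetry. Let $\Phi$ be any convex loss, and suppose that no small fraction of the rows of $X$ carries much leverage. If the rows are reordered by a uniformly random permutation $\pi$, then
\[
\PP\big(m_\Phi(\pi X)\geq m(X)+\varepsilon n\big)\leq2e^{-\gamma n},
\]
where $\gamma>0$ depends neither on $\Phi$ nor on $n$ and $p$. Thus $23.9\%$ cannot be exceeded on Gaussian designs, even if the loss is selected from exponentially many candidates after $X$ is known.

Some restriction on the use of the design is necessary. For every $X$ we construct a convex loss that attains the first bound in \eqref{E:upper}, with an error proportional to the noise (Theorem~\ref{Th:adapted}). For polynomial regression a semidefinite program of polynomial size suffices.

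The plan is the following. Section~\ref{S:link} relates the question to earlier work on convex regularizers and reduces it to seminorms. Section~\ref{S:symmetric} treats symmetric losses, and Section~\ref{S:main} proves the main result. Section~\ref{S:gauss} deals with Gaussian designs and the thresholds of compressed sensing. Section~\ref{S:adapted} presents the estimator adapted to the design, and Section~\ref{S:conclusions} closes with a short discussion. One technical lemma is proved in the Appendix.

\subsection{Notation and preliminaries}
We write $N=\{1,\dots,n\}$, $\|x\|_0$ for the number of nonzero entries of $x$, and $\|x\|_{q,M}$ for the $\ell_q$ norm of its restriction to $M\subset N$. The vector of ones is $\one$, the $i$th unit vector is $\one_i$, and $\circ$ is the entrywise product. The hat matrix is $H=X(X^\top X)^{-1}X^\top$. For $u\in\RR^n$ let
\[
\Delta_k(u)=\max_{|M|=k}\big(\|u\|_{1,M}-\|u\|_{1,N\setminus M}\big).
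\]
The maximum is attained when $M$ indexes $k$ entries of largest modulus. By the definition of $m(X)$, there is $u\in\ran X$ with $\|u\|_1=1$ and $\Delta_{m(X)+1}(u)\geq0$. The next $l$ entries carry at least a fraction $l/n$ of the remaining mass, so this vector satisfies
\begin{equation}\label{E:violator}
\Delta_{m(X)+1+l}(u)\geq l/n\qquad(0\leq l\leq n-m(X)-1).
\end{equation}

A permutation $\pi$ of $N$ acts on the entries of vectors and on the rows of $X$. A function is \emph{symmetric} if it is invariant under this action. Invariance under changes of sign of individual entries is not required. We write $x\prec x'$ if $x$ is a convex combination of permutations of $x'$. In that case $\psi(x)\leq\psi(x')$ for every symmetric seminorm $\psi$. We rely on three classical facts.

\begin{lemma}\label{L:classical}
The following hold.
\begin{enumerate}
\item[(i)] \emph{(Hardy--Littlewood--P\'olya and Birkhoff, see \cite{MOA}.)} Each of these conditions is equivalent to $x\prec x'$: $x=Dx'$ for a doubly stochastic matrix $D$; $\sum_i\chi(x_i)\leq\sum_i\chi(x_i')$ for every convex $\chi\colon\RR\to\RR$; for every $j$ the sum of the $j$ largest entries of $x$ is at most that of $x'$, with equality for $j=n$.
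\item[(ii)] \emph{(Maurey's martingale inequality \cite{Maurey}.)} If a function $F$ of a uniformly random permutation $\pi$ changes by at most $b$ under a transposition, then
\[
\PP(|F(\pi)-\EE F|>\beta)\leq2\exp\big(-\beta^2/(2nb^2)\big).
\]
\item[(iii)] \emph{(Sauer--Shelah \cite{Sauer,Shelah}.)} A subset of $\{0,1\}^\nu$ with more than $\sum_{i<d}\binom{\nu}{i}$ elements realizes all $2^d$ patterns on some $d$ coordinates.
\end{enumerate}
\end{lemma}

\section{Connections with convex regularization and compressed sensing}\label{S:link}
Let $F$ be a matrix with $\ker F=\ran X$. As in \cite{CT}, Problem~\eqref{P:convex} with $z=0$ becomes
\begin{equation}\label{P:cs}
\min_{s\in\RR^n}\Phi(s)\quad\text{s.t.}\quad Fs=Fe,
\end{equation}
where $\Phi$ acts as a regularizer. If every $k$-sparse $e$ is the unique solution to \eqref{P:cs}, then $m_\Phi(X)\geq k$. Upper bounds on the RBP are therefore upper bounds on exact recovery. For the $\ell_1$ norm the two notions coincide \cite{FB}.

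For Gaussian $F$, $\ell_1$ minimization has a \emph{strong} threshold for the recovery of all sparse vectors and a \emph{weak} threshold for the recovery of a fixed one \cite{Donoho,DT,ALMT}. Traonmilin, Vaiter and Gribonval \cite{TVG,TGV} ask whether the $\ell_1$ norm is the best convex regularizer. They propose criteria based on the size of descent cones, and they prove optimality for criteria expressed through restricted isometry constants. The latter compare guarantees over a class of matrices. They do not compare recovery on a given matrix, or the Gaussian thresholds. Celentano and Montanari \cite{CM} obtain sharp asymptotic lower bounds for Gaussian designs under a symmetry assumption on the convex penalty, for signals independent of the design.

We begin by replacing a convex loss with a seminorm that obeys a null space condition. For $0<\iota\leq1$, we say that a seminorm $\varphi$ \emph{resists $u$ at level $k$ with tolerance $\iota$} if
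\begin{equation}\label{E:resist}
\varphi(e)\leq(1+\iota)\,\varphi(e+\tau u)\qquad\text{whenever }\|e\|_0\leq k,\ \tau\in\RR .
\end{equation}
Passing to the gauge of a level set is a device also used in \cite{TGV} for exact recovery.

\begin{lemma}\label{L:gauge}
Let $\Phi$ be a convex loss, let $0<\iota\leq1$, and let $\mathcal X$ be a finite set of designs with $m_\Phi(X)\geq k\geq0$. There is a seminorm $\varphi$ such that, for every $X\in\mathcal X$ and every nonzero $u\in\ran X$, we have $\varphi(u)>0$ and \eqref{E:resist}.
\end{lemma}

\begin{proof}
Choose $R>0$ such that, for $X\in\mathcal X$ and $\|e\|_0\leq k$, every minimizer $u^*$ of $\Phi(e+\cdot)$ on $\ran X$ has $\|u^*\|_2\leq R$. Let $C$ be a sublevel set of $\Phi$ containing the Euclidean ball of radius $R/\iota$ centered at $0$, and let $\varphi_0$ be its gauge.

If $\varphi_0(e+u)\leq1$ with $u\in\ran X$, then $e+u\in C$, so $e+u^*\in C$. Hence
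\[
\varphi_0(e)\leq\varphi_0(e+u^*)+\varphi_0(-u^*)\leq1+\iota .
\]
By positive homogeneity, $\varphi_0$ satisfies \eqref{E:resist}. If $\varphi_0(u)=0$, then $\Phi$ is bounded above on the ray through $u$, so it is nonincreasing along $u$ from every point. Since the minimizers are bounded, this forces $u=0$. The seminorm $\varphi(x)=\varphi_0(x)+\varphi_0(-x)$ has both properties.
\end{proof}

For $T\subset N$ we shall use the seminorm
\[
\varphi_T(x)=\inf\{\varphi(x+d)\mid d\text{ is supported on }T\},
\]
which ignores the entries in $T$. If $\varphi$ resists $u$ at level $k\geq|T|$, then $\varphi_T$ resists $u$ at level $k-|T|$ with the same tolerance. Moreover,
\begin{equation}\label{E:third}
\varphi(u)\leq\varphi(u+d)+\varphi(d)\leq3\varphi(u+d)\qquad\text{whenever }\|d\|_0\leq k .
\end{equation}

\section{Behaviour of a symmetric convex estimator under sparse outliers}\label{S:symmetric}
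The results of this section and the next rest on the following estimate. It says that a direction along which the $\ell_1$ estimator fails is a direction of strict descent for all symmetric seminorms at one common sparse point. The proof is in the Appendix.

\begin{lemma}\label{L:descent}
Let $k\geq1$ and $t\geq0$ be integers with $2k+2t\leq n$. Let $\|u\|_\infty\leq1$, $\one^\top u\geq0$ and $0<\vartheta\leq\Delta_k(u)/n$, and let $M$ index $k$ entries of $u$ of largest modulus. Suppose that either
\begin{enumerate}
\item[(a)] $t=0$ and $\|u\|_{\infty,N\setminus M}\leq(1-\vartheta)\min_{i\in M}|u_i|$, or
\item[(b)] $t\geq1$ and $\vartheta\leq(t/n)^2$.
\end{enumerate}
Then there are $w\in\RR^n$ and a partition $N=N_1\cup N_2\cup N_3\cup N_4$ for which the following hold.
\begin{enumerate}
\item[(i)] $N_1=\{i\in M\mid u_i>0\}$, $N_4=\{i\in M\mid u_i<0\}$ and $|N_3|=t$. Also $\|w\|_\infty\leq1$ and $\one^\top u=(2-\vartheta)\one^\top w$.
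\item[(ii)] Let $0<\eta\leq1$, and let $\omega\in\RR^n$ take the value $\alpha_l$ on $N_l$, where $\alpha_2=0$ and $\alpha_{l+1}-\alpha_l\geq\eta$. Set $e=\omega-w$ and $\tau=\eta/3$. Then $\|e\|_0\leq k+t$, and every symmetric seminorm $\psi$ satisfies
\begin{equation}\label{E:descent}
\psi(e)-\psi(e+\tau u)\geq\tau\Big(\frac{\vartheta^2}{33}\,\psi(u)-2\psi(\omega)\Big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{theorem}\label{Th:worst}
For every design $X$ and every convex loss $\Phi$,
\[
\min_\pi m_\Phi(\pi X)\leq m(X)+2 .
\]
If $c_{m(X)+1}(X)\neq1/2$ and no two rows of $X$ agree up to sign, the bound improves to $m(X)$. When $\Phi$ is symmetric, these bounds hold for $m_\Phi(X)$ itself.
\end{theorem}

\begin{proof}
Take $(k,t)=(m(X)+2,1)$ for the first claim and $(k,t)=(m(X)+1,0)$ for the second. Suppose that $m_\Phi(\pi X)\geq k+t$ for every $\pi$. Then $2k+2t<n$ by \eqref{E:upper}.

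There is $u\in\ran X$ with $\Delta_k(u)>0$. In the first case this is \eqref{E:violator}. In the second it follows from $c_k(X)<1/2$, and after a small perturbation within $\ran X$ the numbers $|u_i|$ are distinct. Rescale $u$ so that $\|u\|_\infty\leq1$ and $\one^\top u\geq0$. Lemma~\ref{L:descent} applies with some $\vartheta>0$.

The vector $u$ is not constant, since $\Delta_k(u)>0$ and $k\leq n/2$. So the span $E$ of its permutations contains every $\one_i-\one_j$. Thus $E=\RR^n$ if $\one^\top u>0$, and $E=\one^\perp$ otherwise. Choosing a basis of $E$ among the permutations of $u$, we obtain $L$ such that
\[
\psi(x)\leq L\,\psi(u)\|x\|_\infty\qquad(x\in E)
\]
for every symmetric seminorm $\psi$.

By Lemma~\ref{L:descent}(i), $w\in E$. If $\one^\top u=0$, each sign carries half of $\|u\|_1$ while $M$ carries more than half, so $N_1$ and $N_4$ are both nonempty. In either case we can therefore choose $\omega\in E$ as in Lemma~\ref{L:descent}(ii), for some $\eta>0$, with $2L\|\omega\|_\infty\leq\vartheta^2/66$. This fixes $e\in E$ and $\tau$.

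Given $\iota$, let $\varphi$ be provided by Lemma~\ref{L:gauge} for the designs $\pi X$. Let $\psi(x)$ be the multiple of $\sum_\pi\varphi(\pi x)$ with $\psi(u)=1$. This symmetric seminorm resists $u$ at level $k+t$. By \eqref{E:descent},
\[
\frac{\tau\vartheta^2}{66}\leq\psi(e)-\psi(e+\tau u)\leq\iota\,\psi(e+\tau u)\leq\iota L\|e+\tau u\|_\infty ,
\]
which is false for small $\iota$. The last claim holds because $m_\Phi(\pi X)=m_\Phi(X)$ for symmetric $\Phi$.
\end{proof}

\begin{remark}
Almost every $X$ satisfies the two extra conditions. Indeed, $c_k(X)$ is attained at a vertex of $\{g\mid\|Xg\|_1\leq1\}$, which is orthogonal to $p-1$ independent rows $(x_j)_{j\in J}$. So $c_k(X)=1/2$ implies one of finitely many nontrivial equations $\sum_{i\notin J}\pm\det((x_j)_{j\in J},x_i)=0$.
\end{remark}

\section{Convex estimators without symmetry}\label{S:main}
Theorem~\ref{Th:worst} does not exclude a loss that beats the $\ell_1$ norm for nearly all orderings. To exclude it we would like to replace $\varphi(\pi x)$ by its mean over $\pi$, but an arbitrary seminorm need not concentrate. We therefore regularize $\varphi$ in two steps, each of which spends a small fraction of the outliers. First we discard a few coordinates, after which $\varphi$ is bounded on the unit cube. Then we take the inf-convolution with a multiple of the $\ell_1$ norm.

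The first step adapts the iteration behind the isomorphic Sauer--Shelah lemma of Szarek and Talagrand \cite{ST}. From now on $\pi$ is uniformly distributed.

\begin{lemma}\label{L:cube}
For every $0<\delta<1$ there are $\gamma_0>0$, $L\geq1$ and $n_0$ with the following property. Let $n\geq n_0$, $\|u\|_\infty\leq1$, and $\Delta_k(u)\geq\delta n$ for some $k\leq n/2$. If a seminorm $\varphi$ satisfies $\PP(\varphi(\pi u)\leq1)\geq e^{-\gamma_0n}$, then there is $T\subset N$ with $|T|\leq\delta n$ and $\varphi_T\leq L\|\cdot\|_\infty$.
\end{lemma}

\begin{proof}
The function $\Delta_k$ is $1$-Lipschitz for $\|\cdot\|_1$ and nonpositive on constant vectors. Hence $\|u-a\one\|_1\geq\delta n$ for every $a\in\RR$. Call the $\lfloor\delta n/8\rfloor$ largest entries of $u$ \emph{high} and the $\lfloor\delta n/8\rfloor$ smallest ones \emph{low}. Every high entry exceeds every low entry by at least $\delta/2$. Otherwise a median $a$ of $u$ would give $\|u-a\one\|_1<\delta n/2+4\delta n/8$.

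Let $A=\{\pi\mid\varphi(\pi u)\leq1\}$ and $\nu=\lceil\delta^2n/16\rceil$, and fix $R\subset N$ with $|R|>\delta n$. Call $\pi$ \emph{balanced} if it places at least $\nu$ high and $\nu$ low entries in $R$. For large $n$ each of the two counts has mean at least $\delta^2n/9$. By Lemma~\ref{L:classical}(ii), $\pi$ is unbalanced with probability at most $4\exp(-\delta^4n/1250)$.

For a balanced $\pi$, pair the first $\nu$ high entries placed in $R$ with the first $\nu$ low entries placed in $R$, in the order of their indexes in $u$. Exchanging the positions within some of the pairs does not alter the set of entries placed in $R$, and so does not alter the pairing. The balanced permutations are thereby partitioned into copies of $\{0,1\}^\nu$.

If $\gamma_0$ is small and $n$ is large, $A$ has density at least $e^{-\gamma_0n}/2>e^{-\nu/18}$ in one of these copies. Since $\sum_{i<\nu/3}\binom{\nu}{i}\leq2^\nu e^{-\nu/18}$, Lemma~\ref{L:classical}(iii) gives at least $\nu/3$ pairs on which $A$ realizes every pattern of exchanges within this copy. Let $S\subset R$ contain one position from each of these pairs.

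Let $\xi\in\RR^n$ satisfy $\pto{\xi}{\cdot}\leq\varphi$. We can choose $\pi,\pi'\in A$ in this copy so that $x=\pi u-\pi'u$ has $\xi_ix_i\geq\delta|\xi_i|/2$ for all $i\in S$. The vector $x$ is supported on $R$, with $\|x\|_\infty\leq2$ and $\varphi(x)\leq2$. Therefore $\frac{\delta}{2}\|\xi\|_{1,S}\leq2+2\|\xi\|_{1,R\setminus S}$, which gives
\[
1+\|\xi\|_{1,R}\leq(1+4/\delta)\big(1+\|\xi\|_{1,R\setminus S}\big).
\]
The set $S$ does not depend on $\xi$, and $|S|\geq\delta^2n/48$. Start from $R=N$ and replace $R$ by $R\setminus S$ repeatedly. After at most $48/\delta^2$ steps we reach a set $T$ with $|T|\leq\delta n$.

Any $\xi$ with $\pto{\xi}{\cdot}\leq\varphi_T$ vanishes on $T$ and satisfies $\pto{\xi}{\cdot}\leq\varphi$. Thus $\|\xi\|_1\leq L:=(1+4/\delta)^{48/\delta^2}$. Since $\varphi_T$ is the supremum of these linear forms, the result follows.
\end{proof}

\begin{proposition}\label{Pr:core}
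For every $0<\delta<1$ there is $0<\gamma\leq1$ with the following property. Let $t=\lceil\delta n\rceil$, $2k+2t\leq n$, $\|u\|_\infty\leq1$ and $\Delta_k(u)\geq\delta n$. Let $\varphi$ be a seminorm, and let $A$ be the set of $\pi$ such that $\varphi(\pi u)>0$ and $\varphi$ resists $\pi u$ at level $k+3t$ with tolerance $\gamma$. Then $\PP(A)\leq2e^{-\gamma n}$.
\end{proposition}

\begin{proof}
We may suppose $\one^\top u\geq0$. With $L$ and $\gamma_0$ from Lemma~\ref{L:cube}, set
\[
\eta=\frac{\delta^4}{1056L},\qquad\tau=\frac{\eta}{3},\qquad\beta=\frac{\tau\delta^4}{4000},\qquad\Lambda=\frac{4L^2}{\delta\beta},
\]
and let $\gamma\leq\min\{\gamma_0,\beta/L,\beta^2/(1024\Lambda^2)\}$. The claim is trivial when $\gamma n\leq\log2$. By decreasing $\gamma$ we may thus assume that $n$ is large in terms of $\delta$.

Suppose that $\PP(A)>2e^{-\gamma n}$. Rescale $\varphi$ so that $1$ is a median of $\varphi(\pi u)$ over $A$. Lemma~\ref{L:cube} gives $T$ with $|T|\leq t$ and $\varphi_T\leq L\|\cdot\|_\infty$. The set $A'=\{\pi\in A\mid\varphi(\pi u)\geq1\}$ has probability greater than $e^{-\gamma n}$.

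\emph{Regularization.} Define the inf-convolution
\[
\Psi(x)=\min_{d\in\RR^n}\Big(\varphi_T(x+d)+\frac{\Lambda}{n}\|d\|_1\Big).
\]
It is a seminorm, bounded by both $L\|\cdot\|_\infty$ and $\frac{\Lambda}{n}\|\cdot\|_1$. If $\|x\|_\infty\leq4$, a minimizer $d$ has $\|d\|_1\leq4Ln/\Lambda$. Let $d_x$ keep its $t$ entries of largest modulus. Then $\|d-d_x\|_\infty\leq4L/(\delta\Lambda)=\beta/L$, and so
\begin{equation}\label{E:sparse-d}
\|d_x\|_0\leq t,\qquad\varphi_T(x+d_x)+\frac{\Lambda}{n}\|d_x\|_1\leq\Psi(x)+\beta .
\end{equation}

Apply Lemma~\ref{L:descent}, case (b), with $\vartheta=\delta^2$ and $(\alpha_1,\dots,\alpha_4)=(-\eta,0,\eta,2\eta)$. It provides $e$ with $\|e\|_0\leq k+t$ and $\|e\|_\infty\leq3$. Let $\pi\in A'$ and $x=\pi(e+\tau u)$. Since $\varphi_T$ resists $\pi u$ at level $k+2t$, we have $\varphi_T(\pi e+d_x)\leq(1+\gamma)\varphi_T(x+d_x)$. By \eqref{E:sparse-d},
\begin{equation}\label{E:Psi1}
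\Psi(\pi e)\leq(1+\gamma)\big(\Psi(\pi(e+\tau u))+\beta\big).
\end{equation}
Now take $x=\pi u$. By \eqref{E:third}, $\varphi_T(x+d_x)\geq\varphi(x)/3\geq1/3$, and \eqref{E:sparse-d} gives
\begin{equation}\label{E:Psi2}
\Psi(\pi u)\geq\tfrac13-\beta .
\end{equation}

\emph{Symmetrization.} The seminorm $\psi(x)=\EE\Psi(\pi x)$ is symmetric, and $\psi\leq L\|\cdot\|_\infty$. If $\|x\|_\infty\leq4$, a transposition changes $\Psi(\pi x)$ by at most $16\Lambda/n$. By Lemma~\ref{L:classical}(ii), the three inequalities
\[
|\Psi(\pi x)-\psi(x)|\leq\beta,\qquad x\in\{u,\ e,\ e+\tau u\},
\]
hold outside an event of probability at most $6\exp(-\beta^2n/(512\Lambda^2))<e^{-\gamma n}$. They therefore hold for some $\pi\in A'$. From \eqref{E:Psi2} we get $\psi(u)\geq1/4$. From \eqref{E:Psi1} we get
\[
\psi(e)\leq(1+\gamma)\big(\psi(e+\tau u)+2\beta\big)+\beta\leq\psi(e+\tau u)+9\beta .
\]
On the other hand $\psi(\omega)\leq2\eta L$, so \eqref{E:descent} yields
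\[
\psi(e)-\psi(e+\tau u)\geq\tau\Big(\frac{\delta^4}{132}-4\eta L\Big)=\frac{\tau\delta^4}{264}>9\beta .
\]
This contradiction completes the proof.
\end{proof}

We can now prove the main result. Its hypothesis says that no fraction $\delta$ of the observations carries more than a fraction $\varepsilon/8$ of $\|Xg\|_1$, for any $g$.

\begin{theorem}\label{Th:main}
For all $0<\varepsilon,\delta<1$ there is $\gamma>0$ such that, for every $n\times p$ design $X$ with $c_{\lceil\delta n\rceil}(X)\geq1-\varepsilon/8$ and every convex loss $\Phi$,
\[
\PP\big(m_\Phi(\pi X)\geq m(X)+\varepsilon n\big)\leq2e^{-\gamma n}.
\]
\end{theorem}

\begin{proof}
Decreasing $\delta$ preserves the hypothesis, so assume $\delta\leq\varepsilon/8$. As before, we may take $n$ large. By \eqref{E:upper} the event is empty unless $m(X)+\varepsilon n<n/2$. With $j=\lceil\delta n\rceil$ and $k_1=m(X)+1+\lceil\varepsilon n/4\rceil$, we then have
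\[
k_1+3j\leq m(X)+\varepsilon n<n/2 .
\]

By \eqref{E:violator} there is $u\in\ran X$ with $\|u\|_1=1$ and $\Delta_{k_1}(u)\geq\varepsilon/4$. Its $j$ entries of largest modulus have total mass at most $\varepsilon/8$. Delete them and multiply the others by $8j/\varepsilon$. With $n'=n-j$ and $k=k_1-j$, we obtain $u'\in\RR^{n'}$ such that
\[
\|u'\|_\infty\leq1,\qquad\Delta_k(u')\geq j\geq\delta n' .
\]
For $t=\lceil\delta n'\rceil\leq j$ we have $2k+2t\leq n'$ and $k+3t+j\leq k_1+3j$.

Let $\gamma'$ be the constant of Proposition~\ref{Pr:core}, and let $A$ be the event in the statement. Apply Lemma~\ref{L:gauge} to the designs $\pi X$, $\pi\in A$, with level $k_1+3j$ and tolerance $\gamma'$. Call the resulting seminorm $\varphi$.

Condition on the positions at which $\pi$ places the $j$ deleted entries, and call their set $J$. The entries of $u'$ are then arranged uniformly on $N\setminus J$. For $\pi\in A$, the seminorm $\varphi_J$ resists this arrangement at level $k+3t$, and it is positive on it by \eqref{E:third}. Proposition~\ref{Pr:core} bounds the conditional probability of $A$ by $2e^{-\gamma'n'}\leq2e^{-\gamma'n/2}$.
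\end{proof}

\begin{remark}
A hypothesis on leverage is needed. For $X=(n,1,\dots,1)^\top$ with $n$ even, $m(X)=0$. The loss $\sum_{i\leq n/2}|r_i|$ ignores the leverage point with probability $1/2$, and then withstands $\lceil n/4\rceil-1$ outliers.

The exponential order of the bound is also the right one. Let $p=1$, with half of the $x_i$ equal to $3$ and the others equal to $1$. Then $m(X)<n/3$. The loss $\sum_i|r_i|/x_i$ withstands $n/2-1$ outliers whenever $\pi X=X$, an event of probability at least $2^{-n}$.
\end{remark}

\section{Gaussian designs and the thresholds of sparse recovery}\label{S:gauss}
Theorem~\ref{Th:main} applies to random designs with exchangeable rows, on the event that the leverage hypothesis holds. We spell out the \emph{Gaussian} case, in which the entries of $X$ are independent and standard normal. Then $\ran X$ has the law of the kernel of a Gaussian matrix with $n-p$ rows, so the results apply equally to \eqref{P:cs}.

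\begin{corollary}\label{C:gauss}
For every $0<\varepsilon<1$ there is $\gamma>0$ such that, for all $p<n$ and every family $\mathcal F$ of at most $e^{\gamma n}$ convex losses, a Gaussian design satisfies
\[
\PP\Big(\max_{\Phi\in\mathcal F}m_\Phi(X)\geq m(X)+\varepsilon n\Big)\leq4e^{-\gamma n}.
\]
\end{corollary}

\begin{proof}
If $p>(1-\varepsilon)n$, the event is empty by \eqref{E:upper}. Otherwise we use the probabilistic form of Kashin's theorem (see \cite[Chapters 9 and 10]{FR}). There are $K\geq1$ and $\gamma_1>0$, depending only on $\varepsilon$, such that with probability at least $1-2e^{-\gamma_1n}$ every $u\in\ran X$ has $\sqrt n\|u\|_2\leq K\|u\|_1$. On this event $c_j(X)\geq1-K\sqrt{j/n}$ for all $j$. For large $n$, Theorem~\ref{Th:main} thus applies with $\delta=(\varepsilon/(16K))^2$. Since $\pi X$ has the law of $X$ and $m(\pi X)=m(X)$, a union bound over $\mathcal F$ gives the result for a small enough $\gamma$.
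\end{proof}

Hence, for every ratio $p/n$, no convex regularizer has a better strong threshold than the $\ell_1$ norm. The comparison does not require the value of that threshold. It remains valid if the regularizer may depend on $o(n)$ bits of information about the matrix. When $p/n\to0$, the ratio $m(X)/n$ tends in probability to $\PP(|G|>\sqrt{2\log2})=0.239\ldots$, where $G$ is standard normal \cite{DMT}. This is therefore the best breakdown fraction of all such convex estimators.

Corollary~\ref{C:gauss} says little when $m(X)$ is much smaller than $n$. The next bound covers every sparsity level. It shows that a guarantee of uniform recovery with failure probability $o(n^{-3})$, for any convex regularizer, implies one for the $\ell_1$ norm with one nonzero entry less.

\begin{proposition}\label{Pr:poly}
Suppose that the law of $X$ is invariant under permutations and changes of sign of the rows. Then, for every convex loss $\Phi$ and every $k$,
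\[
\PP\big(m(X)\leq k\big)\leq4n^3\,\PP\big(m_\Phi(X)\leq k+1\big).
\]
\end{proposition}

\begin{proof}
Fix $X$, let $\sigma$ be a uniformly random signed permutation, and let $A$ be the event $m_\Phi(\sigma X)\geq m(X)+2$. It suffices to prove $1-\PP(A)\geq1/(4n^3)$, and we may assume that $A$ is nonempty.

By \eqref{E:violator} there is $u\in\ran X$ with $\|u\|_1=1$ and $\Delta_{m(X)+2}(u)\geq1/n$. Let $\beta=1/(4n^2)$. Among the $m(X)+2$ entries of largest modulus, let $M$ index those with $|u_i|\geq\beta$. Then $\|u\|_{1,M}-\|u\|_{1,N\setminus M}\geq1/(2n)$. Let $e_i=-\sign(u_i)$ on $M$ and $e_i=0$ elsewhere. We have
\[
\|e+u\|_\infty\leq1-\beta,\qquad\|e+u\|_1\leq(1-\beta)|M| .
\]
So $(e+u)/(1-\beta)$ is a convex combination of signed permutations of $e$, and so is $\one_1$.

Take $\varphi$ from Lemma~\ref{L:gauge} for the designs $\sigma X$, $\sigma\in A$, and let $\psi(x)=\EE\varphi(\sigma x)$. Then $\psi(e+u)\leq(1-\beta)\psi(e)$. For every $\sigma$,
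\[
\varphi(\sigma e)\leq\sum_{i\in N}\varphi(\one_i)=n\psi(\one_1)\leq n\psi(e),
\]
and the sum is positive because $\varphi\neq0$. Using this bound outside $A$ and \eqref{E:resist} on $A$, we obtain
\[
\psi(e)\leq(1+\iota)(1-\beta)\psi(e)+n\big(1-\PP(A)\big)\psi(e).
\]
Divide by $\psi(e)$ and let $\iota\to0$.
\end{proof}

For outliers fixed before the design is drawn, the comparison is exact. The proof refines the choice, made in \cite{TGV}, of a sparse sign vector that maximizes the regularizer.

\begin{theorem}\label{Th:weak}
Let $\Phi$ be a nonconstant convex loss and let $1\leq k<n$. There is $e$ with $\|e\|_0=k$ such that, for every $p<n$, a Gaussian design satisfies
\[
\PP\big(g=0\text{ minimizes }\Phi(e-Xg)\big)\leq\PP\big(g=0\text{ uniquely minimizes }\|e-Xg\|_1\big).
\]
\end{theorem}

\begin{proof}
Choose $R>0$ such that $\Phi$ is not constant on the $\ell_1$ ball of radius $R$. Let $\mathcal S$ be the set of vectors with exactly $k$ nonzero entries, all with modulus in $\left]R,R+1\right[$, and let $\chi(a)=1/((a-R)(R+1-a))$. As $\chi$ blows up at both endpoints, the function
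\[
x\mapsto\Phi(x)-\sum_{i\,:\,x_i\neq0}\chi(|x_i|)
\]
has a maximizer $e$ on $\mathcal S$. Let $M$ be its support.

For every $\xi\in\partial\Phi(e)$, the subgradient inequality shows that $e$ remains a maximizer when $\Phi$ is replaced by $\pto{\xi}{\cdot}$. Varying the entry $e_i$, $i\in M$, gives $\xi_i=\sign(e_i)\chi'(|e_i|)$. So all subgradients agree on $M$, and we denote by $v$ their common restriction, extended by zero. Moving the entry $e_i$ to a position $j\notin M$, with either sign, gives $|\xi_j|\leq|v_i|$. Hence $|\xi_j|\leq b:=\|v\|_2/\sqrt k$.

If $v=0$, then $\xi=0$ and $e$ minimizes $\Phi$. By maximality, $\Phi\leq\Phi(e)$ at every signed permutation of $e$. Then $\Phi$ is constant on their convex hull, which contains the $\ell_1$ ball of radius $R$. This is excluded, so $b>0$.

Let $U$ be an orthogonal matrix that acts only on the coordinates in $M$ and maps $\sign(e)$ to $v/b$. The directional derivative of the $\ell_1$ norm at $e$ is $D(x)=\pto{\sign(e)}{x}+\|x\|_{1,N\setminus M}$, and
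\[
\Phi'(e;Ux)=\max_{\xi\in\partial\Phi(e)}\pto{\xi}{Ux}\leq b\,D(x).
\]
Since $UX$ has the law of $X$, the first probability in the statement is at most the probability that $D(Xg)\geq0$ for all $g$. This event says that $-X^\top\sign(e)$ belongs to the convex set $\sum_{i\notin M}[-x_i,x_i]$. The vector is a nondegenerate Gaussian independent of the set, so almost surely it is not on the boundary. When it is in the interior, $D(Xg)>0$ for all $g\neq0$, and $0$ is the unique $\ell_1$ solution.
\end{proof}

The right-hand side depends only on $(n,p,k)$, and its phase transition is the Donoho--Tanner curve \cite{DT,ALMT}. Thus the $\ell_1$ norm maximizes, over all convex regularizers, the smallest probability of recovering a vector with $k$ nonzero entries.

\section{A convex estimator with the highest breakdown point}\label{S:adapted}
We now let the loss depend on the whole design. Write $P=I-H$. As in \cite{FB}, we compare the estimate with the least squares fit $f_n=f+(X^\top X)^{-1}X^\top z$ to the data without outliers, and we measure the noise by $\bar b=Pz$.

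\begin{definition}\label{D:adapted}
Let $\mathcal K$ be a closed convex cone of positive semidefinite matrices that contains $ee^\top$ whenever $\|e\|_0\leq k$. The loss associated with $\mathcal K$ is
\[
\Phi_{\mathcal K}(r)=\inf\big\{\tr(PZ)+\|(I+P)r-s\|_2^2\ \big|\ s\in\RR^n,\ Z\in\mathcal K,\ Z\succeq ss^\top\big\}.
\]
\end{definition}

This function is finite and convex, being a partial minimum of a jointly convex nonnegative function. The pair $(s,Z)$ plays the role of the first two moments of a random vector of outliers. The resulting balance between fit and variance resembles $Q$-aggregation \cite{DRZ}.

We use two cones. The first, $\mathcal K_1$, is generated by the matrices $ee^\top$ with $\|e\|_0\leq k$. These are the matrices of factor width at most $k$ \cite{BCPT}.

The second is for polynomial regression, where $x_i=(1,\theta_i,\dots,\theta_i^{p-1})^\top$ with distinct nodes $\theta_i$, and $2k\leq n-p$. Let $V$ be the $n\times(k+1)$ Vandermonde matrix of the nodes. Let $Q$ be the orthogonal projector whose kernel consists of the values of polynomials of degree less than $p+k$. This kernel contains no nonzero $k$-sparse vector, so there is $K$ with $\|x\|_2^2\leq K\|Qx\|_2^2$ whenever $\|x\|_0\leq k$. We set
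\[
\mathcal K_2=\big\{Z\succeq0\ \big|\ V^\top\big((KQ-I)\circ Z\big)V\succeq0\big\}.
\]
If $Z=\EE\,xx^\top$ for a random vector $x$, the constraint reads
\begin{equation}\label{E:locator}
\EE\|\lambda\circ x\|_2^2\leq K\,\EE\|Q(\lambda\circ x)\|_2^2\qquad\text{for all }\lambda\in\ran V .
\end{equation}
It holds when $x$ is $k$-sparse. It is a convex counterpart of the error locator equations of Reed--Solomon decoding, which were used for noiseless sparse recovery in \cite{AT}.

\begin{theorem}\label{Th:adapted}
Let $k=\lfloor(n-\kappa(X)-1)/2\rfloor\geq1$. Let $\mathcal K=\mathcal K_1$ for an arbitrary design, or $\mathcal K=\mathcal K_2$ for polynomial regression. There is a constant $C$, depending only on $X$ and $\mathcal K$, such that for all data \eqref{E:model} with $\|e\|_0\leq k$, Problem~\eqref{P:convex} with $\Phi=\Phi_{\mathcal K}$ has solutions, and each solution $\hat g$ satisfies
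\[
\|X(\hat g-f_n)\|_2\leq2C\|\bar b\|_2 .
\]
In particular $m_{\Phi_{\mathcal K}}(X)=k$. For $\mathcal K_1$ one can take $C=1/\mu$, where
\[
\mu=\min\{\|Px\|_2\mid\|x\|_2=1,\ \|x\|_0\leq2k\}>0 .
\]
\end{theorem}

\begin{proof}
For a feasible pair $(s,Z)$ and a $k$-sparse $e$, let
\[
W=Z-ss^\top+(s-e)(s-e)^\top .
\]
We first show that
\begin{equation}\label{E:star}
\tr W\leq C^2\tr(PW).
\end{equation}

For $\mathcal K_1$, write $Z=\sum_ja_ja_j^\top$ with $k$-sparse vectors $a_j$. Since $Z\succeq ss^\top$, we have $s=\sum_j\zeta_ja_j$ with $\|\zeta\|_2\leq1$. Then
\[
W=\sum_j(a_j-\zeta_je)(a_j-\zeta_je)^\top+(1-\|\zeta\|_2^2)\,ee^\top .
\]
All the vectors in this sum are $2k$-sparse, which gives \eqref{E:star} with $C=1/\mu$.

For $\mathcal K_2$, let $x$ be a random vector with mean $s$ and second moment $Z$, so that $d=x-e$ has second moment $W$. Let $M$ be the support of $e$ and let $\lambda_i=\prod_{j\in M}(\theta_i-\theta_j)$. Then $\lambda\in\ran V$, $\lambda\circ e=0$ and $Q(\lambda\circ Hd)=0$. By \eqref{E:locator},
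\[
\min_{i\notin M}\lambda_i^2\ \EE\|d\|_{2,N\setminus M}^2\leq K\,\EE\|Q(\lambda\circ Pd)\|_2^2\leq K\|\lambda\|_\infty^2\tr(PW).
\]
Moreover $\mu\|d\|_{2,M}\leq\|Pd\|_2+\|d\|_{2,N\setminus M}$. Since $\lambda$ does not vanish outside $M$ and there are finitely many sets $M$, \eqref{E:star} follows.

With $e=0$, \eqref{E:star} gives $\|s\|_2^2\leq\tr Z\leq C^2\tr(PZ)$. So the infimum in Definition~\ref{D:adapted} is attained, and so is the joint minimum over $(g,s,Z)$. For $r=y-Xg$ the objective equals
\[
\tr\big(P(Z-ss^\top)\big)+2\|P(y-s)\|_2^2+\|H(y-s)-Xg\|_2^2+2\|Py\|_2^2 .
\]
At a minimizer $X\hat g=H(y-s)$, that is, $X(\hat g-f_n)=H(e-s)$. Comparison with the feasible point $(f_n,e,ee^\top)$ bounds the sum of the first two terms by $2\|\bar b\|_2^2$. As $P(s-e)=P(s-y)+\bar b$, we deduce $\tr(PW)\leq4\|\bar b\|_2^2$. Finally,
\[
\|X(\hat g-f_n)\|_2^2\leq\|s-e\|_2^2\leq\tr W\leq4C^2\|\bar b\|_2^2 .
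\]
Together with \eqref{E:upper}, this gives the value of the RBP.
\end{proof}

With $\mathcal K_2$, the matrix inequalities on $(s,Z)$ have sizes $n+1$ and $k+1$. For rational nodes the data have polynomial bit length. Indeed, the principal $k\times k$ submatrices of $Q$ are positive definite with eigenvalues at most $1$, so the $k$th power of a common denominator of $Q$ is an admissible $K$. The estimator withstands $\lfloor(n-p)/2\rfloor$ outliers. By contrast, a theorem of McMullen and Shephard on centrally symmetric polytopes gives $m(X)\leq(n-p+1)/3$ for every design with $p\geq2$ (see \cite[Section 1 and Lemma 3.1]{LN}).

\section{Conclusions}\label{S:conclusions}
The quantity $m(X)$, introduced to describe one estimator, governs all convex estimators that are not tailored to the design. For symmetric losses this is true on every design, up to two observations. For arbitrary losses it is true, up to any fixed fraction of the observations, for all but an exponentially small proportion of the orderings, provided there is no extreme leverage. The strong and weak thresholds of compressed sensing are accordingly limits for every convex regularizer chosen independently of the measurements. A convex loss that uses the design can reach the highest possible breakdown point.

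Two quantitative points remain open. The exponent $\gamma$ that our proof gives in Theorem~\ref{Th:main} is very small, and we do not know the true size of the typical excess of $m_\Phi(\pi X)$ over $m(X)$. In Theorem~\ref{Th:adapted}, we give no efficient algorithm for the cone $\mathcal K_1$, and the constant for $\mathcal K_2$ suffers from the poor conditioning of polynomial designs.

\section*{Appendix}
We prove Lemma~\ref{L:descent}. Write $\Delta=\Delta_k(u)$ and $\lambda=1-\vartheta$. Since $\Delta\leq k\leq n/2$, we have $\lambda\geq1/2$. Define $N_1$ and $N_4$ as in the statement. Let $A_+$ and $A_-$ be the $\ell_1$ masses of the positive and negative entries of $u$ in $M$, and let $B_+$ and $B_-$ be those outside $M$. Then
\[
(A_+-B_-)+(A_--B_+)=\Delta,\qquad(A_+-B_-)-(A_--B_+)=\one^\top u\geq0,
\]
so $A_+-B_-\geq\Delta/2$. Let $\varrho=\max\{B_+-A_-,0\}$. If $\varrho>0$, then $A_+-B_-=\varrho+\Delta\leq k$. As $\vartheta\leq\Delta/n$, we have in all cases
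\begin{equation}\label{E:room}
\varrho/\lambda\leq A_+-B_- .
\end{equation}
The plan is to write $u=w+\lambda w'+d$, where $w'\prec w$ and $d$ moves mass from higher to lower entries of $e$.

\emph{Step 1: flattening the excess.} Let $v$ be the positive part of $u$ outside $M$, scaled down to have mass $\varrho$. Put $\ell=\min_{i\in M}|u_i|$ and $h=\max\{\ell,\varrho/k\}\leq1$, so that $0\leq v_i\leq h$.

In case (a), set $N_3=\varnothing$ and $\tilde v=v$. In case (b), let $N_3$ index $t$ smallest entries of $v$ outside $M$. Define $\tilde v$ by multiplying the entries of $v$ outside $N_3$ by $\lambda$ and spreading the removed mass evenly over $N_3$. For $i\in N_3$,
\[
\tilde v_i\leq\frac{\varrho}{n-k-t}+\frac{\vartheta\varrho}{t}\leq h\Big(\frac{k}{k+t}+\frac{\vartheta k}{t}\Big)\leq\lambda h,
\]
because $\vartheta\leq t^2/(k+t)^2$. In both cases $\tilde v$ is supported outside $M$, has mass $\varrho$, and satisfies $0\leq\tilde v_i\leq\lambda h$. Let $N_2=N\setminus(N_1\cup N_3\cup N_4)$.

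\emph{Step 2: the vector $w$.} By \eqref{E:room} there is a vector $a$ of mass $\varrho/\lambda$, supported on $N_1$, with $0\leq a_i\leq u_i$ there, and with all its nonzero entries but at most one equal to $u_i$. The sum of its $j$ largest entries is at least $\min\{j\ell,\varrho/\lambda\}$. Since $\|a\|_0\leq k$, this sum is also at least $\min\{j/k,1\}\varrho/\lambda$. It is therefore at least $\min\{jh,\varrho/\lambda\}$, and Lemma~\ref{L:classical}(i) gives $\tilde v/\lambda\prec a$.

Let $b$ be a multiple of $u-a$ on $N_1$, a multiple of $u$ on $N_4$, and zero elsewhere. We choose both factors in $[0,1]$ so that
\[
\|b\|_{1,N_1}=A_+-B_--\varrho/\lambda,\qquad\|b\|_{1,N_4}=A_--B_++\varrho .
\]
Set $\tilde b=b/(1+\lambda)$, $w=a+\tilde b$ and $w'=\tilde v/\lambda+\tilde b$. A convex $\chi$ with $\chi(0)=0$ is superadditive on the nonnegative reals, so
\[
\sum_i\chi(w_i')=\sum_i\chi(\tilde v_i/\lambda)+\sum_i\chi(\tilde b_i)\leq\sum_i\chi(a_i)+\sum_i\chi(\tilde b_i)\leq\sum_i\chi(w_i).
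\]
Hence $w'\prec w$. The vector $w$ is nonnegative on $N_1$, nonpositive on $N_4$ and zero elsewhere. It satisfies $|w_i|\leq|u_i|$ and $\|w\|_1\geq(A_+-B_-)/2\geq\Delta/4$.

\emph{Step 3: the remainder.} We have
\[
d:=u-w-\lambda w'=(u-a-b-v)+(v-\tilde v).
\]
The first bracket has positive mass $B_-$ on $N_1$, which we match with its negative mass $B_-$ outside $M$. It also has positive mass $B_+-\varrho$ outside $M$, which we match with its negative mass $B_+-\varrho$ on $N_4$. The second bracket is nonnegative on $N_2$, nonpositive on $N_3$, zero elsewhere, and sums to zero. The entries of each bracket have modulus at most $1$. Consequently
\[
d=\sum_{i,j}q_{ij}(\one_i-\one_j),\qquad q_{ij}\geq0,\qquad\sum_j(q_{ij}+q_{ji})\leq2\quad(i\in N),
\]
where $q_{ij}>0$ only if $i\in N_l$ and $j\in N_{l'}$ with $l<l'$. In particular $\one^\top d=0$, so $\one^\top u=(1+\lambda)\one^\top w$. This completes the proof of (i).

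\emph{Step 4: descent.} The vector $e=\omega-w$ vanishes on $N_2$, so $\|e\|_0\leq k+t$. Whenever $q_{ij}>0$ we have $e_j-e_i\geq\eta$. Let $\tau'=\tau/(1-\tau)\leq\eta/2$. For these pairs set $D_{ij}=D_{ji}=\tau'q_{ij}/(e_j-e_i)$, and set the other off-diagonal entries of $D$ to zero. The off-diagonal entries of each row sum to at most $1$, so the diagonal can be chosen to make $D$ doubly stochastic. Then $De=e+\tau'd$, and hence $e+\tau'd\prec e$. From
\[
e+\tau u=(1-\tau)(e+\tau'd)+\tau\omega+\tau\lambda w'
\]
and $\psi(e)\geq\psi(w)-\psi(\omega)$ we obtain
\begin{equation}\label{E:almost}
\psi(e+\tau u)\leq(1-\tau)\psi(e)+\tau\psi(\omega)+\tau\lambda\psi(w)\leq\psi(e)-\tau\vartheta\psi(w)+2\tau\psi(\omega).
\end{equation}

\emph{Step 5: comparing $\psi(w)$ with $\psi(u)$.} Let $\bar u$ and $\bar w$ be the means of the entries of $u$ and $w$, and let $w^0=w-\bar w\one$. Since $\bar w\one\prec w$, we have
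\[
\psi(w^0)\leq2\psi(w),\qquad\psi(\bar u\one)=(1+\lambda)\psi(\bar w\one)\leq2\psi(w).
\]
At least half of the entries of $w$ vanish, so $0$ is a median of $w$ and $\|w^0\|_1\geq\|w\|_1\geq\Delta/4$.

The sum of the $j$ largest entries of $w^0$ is concave in $j$, vanishes at $j=0$ and $j=n$, and has maximum $\|w^0\|_1/2$. It is therefore at least $\Delta\min\{j,n-j\}/(8n)$. The corresponding sum for $u-\bar u\one$ is at most $2\min\{j,n-j\}$. Thus $u-\bar u\one\prec(16n/\Delta)w^0$, and
\[
\psi(u)\leq\Big(\frac{32n}{\Delta}+2\Big)\psi(w)\leq\frac{33}{\vartheta}\,\psi(w).
\]
Inserting this in \eqref{E:almost} proves \eqref{E:descent}.

\end{document}
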